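# ATTAINING THE RISK OF THE IDEAL WEIGHTED KERNEL ESTIMATOR IN BINOMIAL REGRESSION WITH SINGLE TRIALS AND RARE RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Okumura and Naito (2004) introduced an ideal kernel estimator for binomial regression, weighted by the unknown inverse variances. Their practicable versions of it are analysed for a fixed curve and a diverging number $N$ of subjects at each of $K$ covariates. We construct a version that needs neither restriction. Suppose that the design is equispaced, the point of estimation is interior, the logit of the curve has bounded first and second derivatives, and the bandwidth $h$ is small with $(K-1)h\ge2$. Then the mean squared errors of our estimator and the ideal one differ by $O(h^2+K^{-1})$ times the ideal variance. This holds uniformly in $N\ge1$, however close the response probability is to 0 or 1. No estimator can lower the order $h^2$ uniformly in $N$. We also give a finite sample bound for unbalanced designs. For equispaced designs and Lipschitz logits, we find the exact minimax constant for the distance to the ideal estimator when $h\to0$, $Kh\to\infty$ and $NKh^3p(x)\{1-p(x)\}\to\infty$.

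KEYWORDS: Binomial regression, Inverse sampling, Kernel, MSE, Oracle inequality, Rare response

## 1 Introduction

A dose response experiment records whether each subject responds ($Y=1$) or not ($Y=0$) at a covariate value $x$. The object to be estimated is the curve
$$p(x)=\Pr(Y=1\mid x).$$
Often few subjects share a covariate value, and the part of the curve that matters is the part where responses are rare.

Kernel methods avoid committing to a logistic or probit form. They were developed for binary data by Copas (1983), Staniswalis and Cooper (1988) and Fan et al. (1995), among others. Okumura and Naito (2004) divided each kernel weight by the variance of the corresponding observed proportion. They called the result $p^*$ the *ideal* estimator, because these variances are unknown. By estimating each variance from the $N$ subjects at its own covariate and then adjusting the bias, they obtained two estimators $\hat p_3$ and $\hat p_4$. Their main result (Theorems 3.5 and 3.6) states that
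$$\mathrm{MSE}[\hat p_r]=\mathrm{AMSE}[p^*]+O(h/K+h^6),\qquad r=3,4, \tag{1.1}$$
for a fixed curve and $K$ equispaced covariates, under the conditions
$$h\to0,\quad K\to\infty,\quad N\to\infty,\quad Nh^2\to0,\quad Kh^{3+\varepsilon}=O(1)\ \text{ for some }0<\varepsilon<1. \tag{1.2}$$
Here AMSE is the leading part of the mean squared error (MSE).

Later work treats bandwidth selection and multinomial responses [Okumura and Naito (2006a, b)], and weighted local linear fitting with random covariates [Okumura (2011a, b)]. In linear models, the drawbacks of weights computed from a few replicates are known [Carroll and Cline (1988)], and smoothed weights recover the first order performance of known weights [Carroll (1982), Robinson (1987)]. Rates of convergence that improve near 0 and 1 were obtained in a related white noise model by Ray and Schmidt-Hieber (2016). We know of no earlier result that reproduces the MSE of $p^*$ uniformly in $N$ and in the size of $p(x)$, or that bounds the cost of the unknown weights from below.

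This paper supplies both. At interior points, for curves whose logit has two bounded derivatives, we replace (1.2) by the requirement that $h$ be small and $(K-1)h\ge2$. The remainder $h/K$ in (1.1) is of order $Nh^2$ times the variance of $p^*$. Ours is of order $h^2+K^{-1}$ times that variance, with a constant that does not depend on $N$ or on the size of $p(x)$.

The construction combines two known devices. The first is inverse sampling, which estimates the reciprocal of a probability [Haldane (1945)]. The second is a one-step correction with two independent preliminary estimators, whose bias is a product of two biases [Newey and Robins (2018); see Bonhomme et al. (2024) for corrections of higher order].

Section 2 defines the estimator, and Section 3 states the upper bounds. Section 4 compares it with $\hat p_3$ and $\hat p_4$, and then with all estimators. Sections 5 and 6 discuss the scope of the results. The Appendix contains the proofs.

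## 2 Weighted kernel estimators

There are $N_i\ge1$ subjects at the covariate $x_i$, where $0\le x_1<\dots<x_K\le1$. All responses are independent. The kernel $\phi$ is a density that vanishes outside $[-1,1]$. We write $v(t)=t(1-t)$ and $\eta=\operatorname{logit}p$, where $0<p<1$.

Fix $x$ and $h$. Number the subjects whose covariates lie in $[x-h,x+h]$ as $j=1,\dots,n$, in increasing order of the covariate. Subject $j$ has covariate $x+hz_j$, response $Z_j$ and response probability $\pi_j$. If only the totals at each covariate were recorded, arranging the responses at each covariate in random order reproduces the law of the $Z_j$. Put
$$\eta_j=\operatorname{logit}\pi_j,\qquad v_j=v(\pi_j),\qquad u_j=\frac{\phi(z_j)}{\sum_{i=1}^n\phi(z_i)},$$
$$A=\sum_j\frac{u_j}{\pi_j},\qquad B=\sum_j\frac{u_j}{1-\pi_j},\qquad G=A+B=\sum_j\frac{u_j}{v_j},\qquad u_j^*=\frac{u_j}{v_jG}.$$
The Nadaraya–Watson estimator and the ideal estimator are
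$$\tilde p=\sum_ju_jZ_j,\qquad p^*=\sum_ju_j^*Z_j .$$
The mean of $p^*$ is $\theta=B/(A+B)$. We estimate the two sums $A$ and $B$ directly, in three steps. The only tuning constant is an integer $g\ge1$.

**Waiting times.** Let $q=\lfloor n/4\rfloor$. To a subject $j\le n/2$ attach two lists of $q$ subjects,
$$(j+1,\,j+3,\,\dots,\,j+2q-1)\qquad\text{and}\qquad(j+2,\,j+4,\,\dots,\,j+2q).$$
To a subject $j>n/2$ attach $(j-1,j-3,\dots)$ and $(j-2,j-4,\dots)$, of the same length. Read list $l$ until its $g$-th success or its end, whichever comes first. Let $\tau_{jl}$ be the number of entries read, and put $R_{jl}=\tau_{jl}/g$.

**Correction.** Define
$$\hat A=\sum_ju_j\,(R_{j1}+R_{j2}-R_{j1}R_{j2}Z_j).$$
Define $\hat B$ in the same way, with successes and failures exchanged. Let $\check p$ be the point nearest to $\hat B/(\hat A+\hat B)$ in the interval $\{t:|\operatorname{logit}t-\operatorname{logit}\tilde p|\le2\}$. If $\tilde p\in\{0,1\}$ or $\hat A+\hat B=0$, put $\check p=\tilde p$.

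**Switching.** Let $\chi(y)=\min\{1,(y/(60g)-1)_+\}$. The proposed estimator is
$$\hat p=\tilde p+\chi\big(nv(\tilde p)\big)\,(\check p-\tilde p). \tag{2.1}$$
It takes values in $[0,1]$, and it equals $\tilde p$ when successes or failures are scarce in the window.

## 3 Theoretical performances

### 3.1 Finite sample performances

We measure the change of the logit across the window by
$$\omega=\max_{j_0<j_1<\dots<j_m}\Big(\sum_{r=1}^m|\eta_{j_r}-\eta_{j_{r-1}}|^4\Big)^{1/4}.$$
For a monotone curve, continuous or not, $\omega=|\eta_n-\eta_1|$. If $\eta$ is Hölder continuous with exponent $\alpha\ge1/4$ and constant $L$, then $\omega\le L(2h)^\alpha$. The exponent $1/4$ is familiar from the estimation of integral functionals [Bickel and Ritov (1988), Birgé and Massart (1995)].

**Assumption 1** $\max_ju_j\le C_0/n$ and $\omega\le1$.

**Theorem 3.1** *Under Assumption 1, for every $g\ge1$,*
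$$E(\hat p-p^*)^2\le C\,(g^{-1}+g\omega^4)\,V[p^*], \tag{3.1}$$
*where $C$ depends only on $C_0$. Consequently*
$$\left|\Big(\frac{\mathrm{MSE}[\hat p]}{\mathrm{MSE}[p^*]}\Big)^{1/2}-1\right|\le\{C(g^{-1}+g\omega^4)\}^{1/2}.$$

The covariates may be unevenly spaced, the $N_i$ may be unequal, and $x$ may be a boundary point. No lower bound is placed on the $\pi_j$ or on the expected number of successes.

### 3.2 Asymptotic performances

We now turn to the design of Okumura and Naito (2004). Fix $L>0$. Let $\mathcal F_1$ be the class of curves whose logit is Lipschitz with constant $L$. Let $\mathcal F_2$ be the subclass on which $\eta$ is twice continuously differentiable and $|\eta''|\le L$. Both classes are closed under adding any constant to $\eta$. In particular they contain every logistic curve with slope at most $L$ in absolute value, whatever its intercept.

**Assumption 2** $x_i=(i-1)/(K-1)$ and $N_i=N\ge1$ for all $i$. Also $h\le x\le1-h$, $(K-1)h\ge2$ and $2Lh\le1$.

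**Assumption 3** On $[-1,1]$ the kernel is symmetric, unimodal and Lipschitz, and it is positive on $(-1,1)$.

For $p\in\mathcal F_1$ these assumptions give $n\asymp NKh$ and $\omega\le2Lh$, and they imply Assumption 1. With $g=\lceil h^{-2}\rceil$, Theorem 3.1 therefore gives
$$E(\hat p-p^*)^2\le Ch^2V[p^*]. \tag{3.2}$$
This bounds the relative difference of the two MSEs by $O(h)$. Our main result shows that the term of order $h$ cancels.

**Theorem 3.2** *Let $g=\lceil h^{-2}\rceil$. Under Assumptions 2 and 3, every $p\in\mathcal F_2$ satisfies*
$$\big|\mathrm{MSE}[\hat p]-\mathrm{MSE}[p^*]\big|\le C\Big(h^2+\frac1K\Big)V[p^*], \tag{3.3}$$
*where $C$ depends only on $L$ and $\phi$.*

To put this in the form (1.1), let $R(\phi)=\int\phi^2$ and $\mu_2(\phi)=\int z^2\phi(z)\,dz$, and recall that
$$\mathrm{AMSE}[p^*]=\frac{v(p(x))R(\phi)}{NKh}+\frac{h^4\mu_2(\phi)^2}{4}\left\{p''(x)-\frac{2(1-2p(x))p'(x)^2}{v(p(x))}\right\}^2 .$$

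**Corollary 3.3** *In Theorem 3.2, let $p$ be a fixed curve with four continuous derivatives, and let $Kh^3\ge1$. Then, uniformly in $N\ge1$,*
$$\mathrm{MSE}[\hat p]=\mathrm{AMSE}[p^*]+O\Big(\frac h{NK}+\frac{h^2}K+h^6\Big).$$

The two extra conditions serve only to replace $\mathrm{MSE}[p^*]$ by $\mathrm{AMSE}[p^*]$.

## 4 Asymptotic comparisons

Assumptions 2 and 3 hold throughout this section, and $c$ denotes a positive constant depending only on $L$ and $\phi$.

### 4.1 Comparison with the bias-adjusted estimators

Let $\bar Y_i$ be the observed proportion at $x_i$, and let $w_i=\phi((x_i-x)/h)$. The estimators in (1.1) are
$$\hat p_r=\frac1N+\Big(1-\frac2N\Big)\frac{\sum_iw_i\bar Y_i/\hat v_i}{\sum_iw_i/\hat v_i},\qquad r=3,4 .$$
Here $\hat v_i$ is a positive function of $N$ and $\bar Y_i$. It comes from Berkson's rule for $r=3$ and from the minimax estimator of a proportion for $r=4$.

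**Proposition 4.1** *Let $r=3$ or $4$.*

*(i) For every $N\ge2$, there is a constant curve with $\mathrm{MSE}[\hat p_r]\ge cKh\,\mathrm{MSE}[p^*]$.*

*(ii) There are a fixed constant curve and a sequence satisfying (1.2), with $Kh^{7/2}\to1$, along which (1.1) fails.*

By (i), neither estimator satisfies (3.3). By (ii), (1.1) needs a lower bound on the growth of $N$ in addition to (1.2).

### 4.2 Comparison with all estimators

Below, $T$ ranges over all estimators. They may use the whole sample, including the subjects outside the window.

**Theorem 4.2** *Let $x=1/2$ and let $K$ be even. For fixed $K$ and $h$,*
$$\liminf_{N\to\infty}\ \inf_T\ \sup_{p\in\mathcal F_2}\frac{\mathrm{MSE}[T]}{\mathrm{MSE}[p^*]}\ge1+ch^2 .$$

Thus no estimator satisfies even the one-sided version of (3.3), uniformly in $N$ and $K$, with $h^2$ replaced by $o(h^2)$.

We next examine (3.2). For $0<t<1$ put
$$\mathcal R(t)=\inf_T\ \sup_{p\in\mathcal F_1,\ p(x)=t}\frac{E(T-p^*)^2}{V[p^*]} .$$

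**Theorem 4.3** *If $t\notin(1/3,2/3)$, then $ch^2\le\mathcal R(t)\le Ch^2$ for all $N$, $K$ and $h$ satisfying Assumption 2. The constants depend only on $L$ and $\phi$.*

The exact constant involves
$$\Gamma(\phi)=\frac1{R(\phi)}\sup_\psi\int\phi^2\Big(\psi-\int\phi\psi\Big)^2,$$
where the supremum is over functions with Lipschitz constant at most 1. For the uniform kernel, $\Gamma(\phi)=1/3$.

**Theorem 4.4** *Let $h\to0$, $Kh\to\infty$ and $NKh^3v(t)\to\infty$, where $N$ and $t$ may vary. Then*
$$\mathcal R(t)=h^2\{L^2(1-2t)^2\,\Gamma(\phi)+o(1)\}.$$
*This value is attained by $\hat p$ when $gh^2\to\infty$ sufficiently slowly.*

The conditions cover, for example, fixed $t$, $N=1$ and $h\asymp K^{-1/5}$.

## 5 Considerations

The estimators $\hat p_3$ and $\hat p_4$ compute each weight from the very proportion that it multiplies. The resulting bias depends on $N$ and does not average out over covariates. In (2.1), the response of a subject and its two waiting times are independent. The bias of $\hat A$ is therefore an average of products of two small quantities.

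Uniformity near 0 and 1 comes from stopping at the $g$-th success or failure. This gives a relative standard deviation of order at most $g^{-1/2}$ on a locally constant curve, whatever the size of the probability. The gradual switch in (2.1) is also used in the proof: its Lipschitz continuity keeps the cost of switching at order $h^2V[p^*]$.

## 6 Concluding remarks

Under Assumptions 2 and 3, the MSE of the ideal estimator is attainable on $\mathcal F_2$ up to a relative error $O(h^2+K^{-1})$, with single trials and with arbitrarily rare responses.

The lower bound of Theorem 4.2 is proved for large $N$ only, and we do not claim that the term $K^{-1}$ in (3.3) is optimal. Theorems 4.3 and 4.4 concern the larger class $\mathcal F_1$. The constant 60 in $\chi$ was chosen to shorten the proofs, and we have not studied numerical performance or data-based bandwidths.

## Appendix

We fix notation, prove the results in the order stated, and end with five lemmas. The proofs of the lemmas do not use the theorems. The constants $c,C>0$ depend only on $C_0$ under Assumption 1, and only on $L$ and $\phi$ under Assumptions 2 and 3. In Corollary 3.3 they may also depend on $p$.

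Put
$$\mu=E\tilde p,\qquad\bar v=v(\mu),\qquad\lambda=n\bar v,\qquad V=V[p^*],\qquad\bar p=\tilde p+\chi(\lambda)(\check p-\tilde p).$$
The derivatives of $\log t$, $\log(1-t)$ and $\log v(t)$ with respect to $\operatorname{logit}t$ are bounded by 1 in absolute value. Hence each of $t$, $1-t$ and $v(t)$ varies by a factor of at most $e^\omega$ on $[\min\pi_j,\max\pi_j]$. This interval contains $\mu$ and $\theta$, and on it $|t-t'|\le e\bar v|\operatorname{logit}t-\operatorname{logit}t'|$. Therefore
$$u_j^*=u_j\{1+O(\omega)\},\qquad G\asymp1/\bar v,\qquad V=\sum_ju_j^{*2}v_j\asymp\frac{\bar v}{n}=\frac{\bar v^2}\lambda=\frac\lambda{n^2}. \tag{A.1}$$
Since $\theta-\mu=\sum_j(u_j^*-u_j)(\pi_j-\mu)$, we also have
$$|\theta-\mu|\le C\bar v\omega^2,\qquad E(\tilde p-p^*)^2\le C(\omega^2+\lambda\omega^4)V. \tag{A.2}$$
Let $W,W',W''$ be sums of the form $\sum_jc_j(Z_j-\pi_j)$ with $|c_j|\le C$. Their joint cumulants of orders 2 to 6 are $O(\lambda)$, so
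$$EW^{2k}\le C(\lambda+\lambda^k)\quad(k=1,2,3),\qquad|EWW'W''|\le C\lambda. \tag{A.3}$$

The remaining notation is used when $\lambda>30g$. Let $\ell=\lceil g/\bar v\rceil$ and $D=\lceil n/\ell\rceil$, so that $\ell\le n$ and $D\asymp\lambda/g$. For $k=1,\dots,D$, let $\delta_k$ be the oscillation of $\eta_j$ over the subjects with $(k-1)\ell\le j\le k\ell$. Put $\beta_s=D^{-1}\sum_k\delta_k^s$. Then
$$\beta_2^2\le\beta_4\le\omega^4/D\le Cg\omega^4/\lambda,\qquad\beta_4\le\beta_2. \tag{A.4}$$
Define
$$U_0=\frac{\tilde p-\mu}{\bar v},\quad U_*=\frac{p^*-\theta}{\bar v},\quad U_A=-\sum_j\frac{u_j(Z_j-\pi_j)}{A\pi_j^2},\quad U_B=\sum_j\frac{u_j(Z_j-\pi_j)}{B(1-\pi_j)^2},$$
and let $U$ be the sum of their absolute values. Each has the form $W/\lambda$, so $EU^4\le C\lambda^{-2}$. Finally put
$$\Delta_A=\hat A/A-1-U_A,\qquad\Delta_B=\hat B/B-1-U_B,\qquad\Delta=|\Delta_A|+|\Delta_B|,$$
$$X_{jl}=1-\pi_jR_{jl},\qquad m_{jl}=EX_{jl},\qquad\alpha_j=u_j/(\pi_jA),$$
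$$\zeta_j=\eta_j-\operatorname{logit}\theta,\qquad\rho_j=\theta e^{\zeta_j}+(1-\theta)e^{-\zeta_j}.$$
When one list is under discussion, $(r)$ denotes its $r$-th subject, $S_r$ the number of successes among its first $r$ subjects, and $\tau$ its waiting time. We write $F_r=\Pr(\tau\ge r)$ for $1\le r\le q$.

**Proof of Theorem 3.1.** Note that $\omega^2\le g^{-1}+g\omega^4$. If $\lambda\le240g$, then (3.1) holds with $\tilde p$ in place of $\hat p$, by (A.2). If $\lambda>30g$, it holds with $\check p$ in place of $\hat p$, by Lemma 3, (A.1), (A.4) and $|\rho_j-1|\le C\omega$.

For $30g<\lambda\le240g$ the claim follows because $\hat p$ lies between $\tilde p$ and $\check p$. For $\lambda\le30g$ we have $\bar p=\tilde p$, and for $\lambda>240g$ we have $\bar p=\check p$. In these two cases the claim follows from Lemma 4(i). The last assertion is the triangle inequality in $L^2$, together with $V\le\mathrm{MSE}[p^*]$. ∎

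**Proof of Theorem 3.2.** Put $\kappa=h^2+1/K$, so that $\kappa\le Ch$. We have
$$\mathrm{MSE}[\hat p]-\mathrm{MSE}[p^*]=E(\hat p-p^*)^2+2\{\theta-p(x)\}(E\hat p-\theta)+2\operatorname{Cov}(p^*,\hat p-p^*).$$
The first term is covered by (3.2). By (A.1) it suffices to show that $|\theta-p(x)|\le C\bar v\kappa$, and that $T=\hat p$ satisfies
$$|ET-\theta|\le C/n,\qquad|\operatorname{Cov}(p^*,T-p^*)|\le C\kappa V. \tag{A.5}$$

*Step 1: removing the random switch.* We claim that
$$E|\hat p-\bar p|\le C/n,\qquad E|p^*-\theta||\hat p-\bar p|\le CV/g.$$
For $\lambda\notin(30g,240g]$ this follows from Lemma 4(i) and $V^{1/2}\asymp\lambda^{1/2}/n$. For $\lambda\in(30g,240g]$, the proof of Theorem 3.1 gives $\|\check p-\tilde p\|_2\le C(V/g)^{1/2}$. Also $\|U_0\|_4\le Cg^{-1/2}$ and $\|p^*-\theta\|_4\le CV^{1/2}$. The claim then follows from Lemma 4(ii) and Hölder's inequality.

Now $\bar p$ is a nonrandom convex combination of $\tilde p$ and $\check p$. It remains to prove (A.5) for $T=\tilde p$ when $\lambda<120g$, and for $T=\check p$ when $\lambda>60g$.

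*Step 2: symmetry.* Write $j'=n+1-j$. Let $x^\circ$ be the midpoint of the two extreme covariates in the window, and let $y_j=x+hz_j-x^\circ$. Then $|x^\circ-x|\le1/(K-1)$, $|y_j|\le h$ and $y_{j'}=-y_j$. By Assumption 3,
$$|u_j-u_{j'}|\le\frac C{nKh},\qquad\sum_ju_jy_j=O\Big(\frac1K\Big),\qquad\sum_ju_j^2y_j=O\Big(\frac1{nK}\Big). \tag{A.6}$$
Put $b=\eta'(x)$ and $b_1=\{1-2p(x)\}b$. Taylor expansion on the logit scale gives, uniformly over $\mathcal F_2$,
$$\eta_j-\eta(x)=by_j+O(\kappa),\qquad\pi_j-p(x)=\bar v\{by_j+O(\kappa)\},\qquad\frac{v(p(x))}{v_j}=1-b_1y_j+O(\kappa).$$
Together with (A.1) and (A.6), these give $\theta-p(x)=O(\bar v\kappa)$ and $v(p(x))G=1+O(\kappa)$. Hence
$$u_j/u_j^*-1=b_1y_j+O(\kappa),\qquad\rho_j-1=-b_1y_j+O(\kappa).$$
If $c_j$ denotes either of these two sequences, then (A.6) yields
$$\operatorname{Cov}\Big(p^*,\sum_ju_j^*c_jZ_j\Big)=\bar v\sum_ju_j^2\{1+O(h)\}c_j=O(\kappa V). \tag{A.7}$$
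The first choice of $c_j$ gives the covariance bound for $\tilde p$. For $\lambda<120g$, (A.2) gives $|\mu-\theta|\le C\bar vh^2\le C/n$. Thus $\tilde p$ satisfies (A.5).

*Step 3: reduction for $\check p$.* Let $\lambda>60g$, so that $1/\lambda\le h^2$. Since $\sum_k\delta_k\le2Lh$, we have $\beta_2\le Ch^2/D\le C/\lambda$. Lemma 3 then gives $|E\check p-\theta|\le C\bar v/\lambda=C/n$.

By Lemma 3 and (A.7), the covariance bound reduces to $EU_*\xi=O(\kappa/\lambda)$. Multiply (A.13) by $U_*$. The products of three linear terms have expectation $O(\lambda^{-2})$, by (A.3). Also $|U_*\xi'|\le C(U^4+\Delta^2)$, whose expectation is $O(h^2/\lambda)$ by Lemma 2 and (A.4). Successes and failures play symmetric roles, so it remains to prove
$$EU_*\Delta_A=O(\kappa/\lambda). \tag{A.8}$$

*Step 4: proof of (A.8).* Regard the $\pi_i$ as free variables, and let $\partial=\sum_iu_i\,\partial/\partial\pi_i$. Every statistic $T$ satisfies $\operatorname{Cov}(Z_i,T)=v_i\,\partial ET/\partial\pi_i$. Hence $EU_*T=(\bar vG)^{-1}\partial ET$.

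By independence, $E\hat A=A-\sum_ju_jm_{j1}m_{j2}/\pi_j$. Direct calculation gives $EU_*U_A=(\bar vGA)^{-1}\partial A$. Therefore
$$EU_*\Delta_A=-\frac1{\bar vG}\sum_j\alpha_j\Big(m_{j1}\partial m_{j2}+m_{j2}\partial m_{j1}-\frac{u_j}{\pi_j}m_{j1}m_{j2}\Big). \tag{A.9}$$

Let $F_r^0$ be the value of $F_r$ when all the probabilities equal $\mu$. It is the same for all lists. Apply Lemma 1(i) and (iv), the latter along the segment from $(\mu,\dots,\mu)$ to $(\pi_1,\dots,\pi_n)$. This gives
$$\sum_r(F_r+F_r^0)\le\frac{Cg}\mu,\qquad\sum_r|F_r-F_r^0|\le\frac{Chg}\mu,\qquad\sum_r|\partial F_r|\le\frac{Cg}{n\mu^2}.$$
Insert these bounds into (A.11) and its derivative, and use $\bar v\le\mu$ and $e^{-c\lambda}\le C\lambda^{-2}$. We obtain
$$m_{jl}=M_{jl}+O(\kappa),\qquad M_{jl}=\frac{\bar vb}g\sum_r(y_{(r)}-y_j)F_r^0=O(h),$$
$$\partial m_{jl}=\dot M_{jl}+O(h/\lambda),\qquad\dot M_{jl}=\frac1g\sum_r(u_{(r)}-u_j)F_r^0=O(1/\lambda).$$
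Since $\alpha_j=u_j\{1+O(h)\}$ and $u_j/\pi_j\le C/\lambda$, the sum in (A.9) equals
$$\sum_ju_j(M_{j1}\dot M_{j2}+M_{j2}\dot M_{j1})+O(\kappa/\lambda). \tag{A.10}$$

For $j\ne j'$, the lists of $j'$ are the mirror images of those of $j$. Hence $M_{j'l}=-M_{jl}$, and $\dot M_{j'l}=\dot M_{jl}+O(1/(\lambda Kh))$ by (A.6). After pairing $j$ with $j'$, these terms of (A.10) total $O(1/(\lambda K))$. If $n$ is odd, the middle subject contributes $O(h/(n\lambda))=O(h^2/\lambda)$. This proves (A.8). ∎

**Proof of Corollary 3.3.** If $f$ is Lipschitz on $[-1,1]$, its Riemann sum over the points $(x_i-x)/h$ has error $O((\|f\|_\infty+\operatorname{Lip}f)/(Kh))$. By Step 2 above and $1/(Kh)\le h^2$,
$$V=v(p(x))\{1+O(\kappa)\}\sum_ju_j^2=\frac{v(p(x))R(\phi)}{NKh}\{1+O(h^2)\}.$$
Let $f(y)=\{p(y)-p(x)\}/v(p(y))$. The function $\phi(z)f(x+hz)$ has supremum and Lipschitz constant $O(h)$. Thus
$$\theta-p(x)=G^{-1}\sum_ju_jf(x+hz_j)=\tfrac12h^2\mu_2(\phi)\,v(p(x))f''(x)+O(h^4+1/K).$$
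Here $v(p(x))f''(x)$ is the expression in braces in $\mathrm{AMSE}[p^*]$. Square this, add $V$, and apply (3.3). ∎

**Proof of Proposition 4.1.** (i) For $N\ge2$ we always have $\hat p_r\ge1/N$. If $p\equiv1/(2N)$, then $\mathrm{MSE}[\hat p_r]\ge1/(4N^2)$, while $\mathrm{MSE}[p^*]=V\le C/(N^2Kh)$.

(ii) Fix $N$ and $p\equiv t$. Let $h\to0$ with $K=\lceil h^{-7/2}\rceil$. By Chebyshev's inequality, $\hat p_r$ converges in probability to
$$f_N(t)=\frac1N+\Big(1-\frac2N\Big)\frac{E_t[\bar Y_1/\hat v_1]}{E_t[1/\hat v_1]} .$$
This is a rational function with $f_N(0)=1/N$, so it has finitely many fixed points. Choose $t\in(0,1)$ that is not a fixed point of any $f_N$. For each $N$, $\mathrm{MSE}[\hat p_r]$ then has a positive limit, while $\mathrm{AMSE}[p^*]+h/K+h^6\to0$. Choose $h=h_N\le1/N$ so small that the first quantity exceeds $N$ times the second. The resulting sequence satisfies (1.2) and violates (1.1). ∎

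**Proof of Theorem 4.2.** The design is symmetric about $x$ and does not contain $x$. Start from $\eta(y)=L(y-x)/2$, for which $\theta=1/2=p(x)$ by symmetry. In this proof, index $v$ and $\rho$ by the covariates $x_i$ in the window, and let $a_i$ be the sum of the $u_j^*$ at $x_i$. These quantities refer to the starting curve and do not depend on $N$. We have $\rho_i=\cosh\{L(x_i-x)/2\}$.

Add $sa_i\rho_i$ to the logit at each $x_i$ in the window, and leave it unchanged at the other covariates. Let $\theta(s)$ be the resulting mean of $p^*$, and set $p(x)=\theta(s)$. Interpolate these $K+1$ changes of the logit by a polynomial of degree at most $K$. The resulting curves belong to $\mathcal F_2$ for $|s|\le s_0$, where $s_0>0$ does not depend on $N$. On all of them $p^*$ is unbiased.

Differentiating $\theta=B/G$ gives $\partial\theta/\partial\eta_j=v_ju_j^*\rho_j$ for subject $j$. Put $J=\sum_iv_ia_i^2\rho_i^2$. At $s=0$ we then have $\theta'(0)=J$, Fisher information $NJ$, and $NV=\sum_iv_ia_i^2$. Apply Lemma 5 with target $\theta(s)$, let $N\to\infty$, and then let $s_0\to0$. The lower limit in the theorem is at least
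$$\frac{\sum_iv_ia_i^2\rho_i^2}{\sum_iv_ia_i^2}\ge1+\frac{L^2}4\,\frac{\sum_iv_ia_i^2(x_i-x)^2}{\sum_iv_ia_i^2}\ge1+ch^2.\qquad∎$$

**Proof of Theorem 4.3.** The upper bound is (3.2). The lower bound uses a form of Le Cam's two-point method. By symmetry let $t\le1/3$, and put $\lambda_0=nv(t)$.

Let $\psi(z)=z$ on $[-1,1]$, let $\psi=0$ outside $[-2,2]$, and interpolate linearly. Consider the logits $\operatorname{logit}t+s\psi((y-x)/h)$ at the three values
$$s_0=Lh/4,\qquad s_1=s_0-d,\qquad s_2=s_0+d,\qquad\text{where }d=\min(s_0,\lambda_0^{-1/2}).$$
All three curves are in $\mathcal F_1$ and have $p(x)=t$. Let $P_k$, $E_k$ and $p_k^*$ refer to $s_k$, and put $H=p_0^*-p_1^*$.

We have $u_j^*(s_1)/u_j^*(s_0)=f(z_j)$, where $f(z)$ is a constant multiple of the ratio of the variances at $x+hz$ under $s_0$ and $s_1$. Differentiation gives
$$|(\log f)'(z)-d(1-2t)|\le ds_0\le d/8,\qquad|z|\le1.$$
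Since $\sum_ju_j^*(s_0)f(z_j)=1$, there is $z_*\in[-1,1]$ with $f(z_*)=1$. Hence $\{f(z)-1\}/(z-z_*)\asymp d$.

Now $H=\sum_ju_j^*(s_0)\{1-f(z_j)\}Z_j$, and its coefficients sum to zero. In computing $E_kH$ we may therefore subtract from each $\pi_j$ the probability at $z_*$, after which all terms have the same sign. Assumptions 2 and 3 give $\sum_ju_j(z_j-z_*)^2\asymp1$ and $\sum_ju_j^2(z_j-z_*)^2\asymp1/n$. Thus, for $k=0,2$,
$$E_kH^2\asymp d^2v(t)^2(s_0^2+1/\lambda_0)\ge s_0^2v(t)^2/\lambda_0 .$$

Let $\Lambda=dP_1/dP_0$. The family is exponential in $s$, so $E_0[H^2/\Lambda]=E_0[1/\Lambda]\,E_2H^2$. Moreover $\log E_0[1/\Lambda]$ is a second difference of the log-partition function with step $d$, and so it is at most $Cd^2\lambda_0\le C$. By the Cauchy–Schwarz inequality,
$$E_0(T-p_0^*)^2+E_1(T-p_1^*)^2\ge\tfrac12E_0[H^2\min(1,\Lambda)]\ge\frac{(E_0H^2)^2}{2E_0[H^2(1+1/\Lambda)]}\ge\frac{ch^2v(t)^2}{\lambda_0}.$$
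For both curves $V\asymp v(t)^2/\lambda_0$, which finishes the proof. ∎

**Proof of Theorem 4.4.** Each curve in the class has $\eta(x+hz)=\operatorname{logit}t+Lh\psi(z)$, where $\psi$ has Lipschitz constant at most 1 and $\psi(0)=0$. Put $\bar\psi=\int\phi\psi$. Uniformly over the class,
$$\lambda\asymp NKhv(t),\qquad V=\frac{v(t)\{R(\phi)+o(1)\}}{NKh},\qquad\zeta_j=Lh\{\psi(z_j)-\bar\psi+o(1)\}.$$

*Upper bound.* Put $\iota=g/(NKhv(t))+1/(Kh)$. Let $gh^2\to\infty$ so slowly that $gh^2\iota\to0$. Eventually $\lambda>240g$. We have $\delta_k\le L(\ell/N+1)/(K-1)\le Ch\iota$ and $\sum_k\delta_k\le2Lh$. Therefore $\lambda\beta_4\le Cgh^4\iota^3=o(h^2)$.

By Lemmas 3 and 4, $\hat p-p^*$ equals $\sum_ju_j^*(\rho_j-1)(Z_j-\pi_j)$ plus a term with second moment $o(h^2V)$. Since $\rho_j-1=-(1-2t)\zeta_j+O(h^2)$,
$$\frac{E(\hat p-p^*)^2}V=h^2\Big\{\frac{L^2(1-2t)^2}{R(\phi)}\int\phi^2(\psi-\bar\psi)^2+o(1)\Big\}$$
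uniformly over the class.

*Lower bound.* Fix $\psi$ with $\psi(0)=0$ and Lipschitz constant less than 1. Fix a nonzero Lipschitz function $\psi_1$ that vanishes at 0 and outside $(-1,1)$. Consider the logits $\operatorname{logit}t+Lh\psi+s\psi_1$ for $|s|\le s_0$, where $s_0=o(h)$ and $s_0^2NKhv(t)\to\infty$. These curves are eventually in the class.

Uniformly in $s$, the Fisher information is $NKhv(t)\{\int\psi_1^2+o(1)\}$, and
$$E_s\frac{\partial p^*}{\partial s}=-\sum_ju_j^*(1-2\pi_j)\psi_1(z_j)(\pi_j-\theta)=-Lhv(t)\Big\{(1-2t)\int\phi(\psi-\bar\psi)\psi_1+o(1)\Big\}.$$
Lemma 5 with target $p^*$ gives
$$\frac{\mathcal R(t)}{h^2}\ge L^2(1-2t)^2\,\frac{\{\int\phi(\psi-\bar\psi)\psi_1\}^2}{R(\phi)\int\psi_1^2}+o(1).$$
The admissible $\psi_1$ are dense in $L^2[-1,1]$. Take the supremum over $\psi_1$ and then over $\psi$. ∎

**Lemma 1** *Let Assumption 1 hold and let $\lambda>30g$. Each list of each subject $j$ has the following properties.*

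*(i) $F_r\le Ce^{-cr\mu/g}\le Ce^{-cr/\ell}$.*

*(ii) With $f=E(g-S_q)_+/g$,*
$$m_{jl}=f+\frac1g\sum_{r=1}^q(\pi_{(r)}-\pi_j)F_r. \tag{A.11}$$
*Both $f$ and every $|\partial f/\partial\pi_i|$ are at most $e^{-c\lambda}$.*

*(iii) There are numbers $0\le d_j\le C$, with $n^{-1}\sum_jd_j^s\le C\beta_s$ for $s=2,4$, such that*
$$\|X_{jl}\|_4\le C(g^{-1/2}+d_j),\qquad|m_{jl}|\le C(e^{-c\lambda}+d_j).$$

*(iv) $\sum_r\sum_i|\partial F_r/\partial\pi_i|\le e^2g/\mu^2$.*

*Parts (i) and (iv) remain valid at any vector of probabilities whose entries are all at least $\mu/e$.*

**Proof.** We have $F_r=\Pr(S_{r-1}<g)$, and every probability is at least $\mu/e$. If $(r-1)\mu/e\ge2g$, Chernoff's bound gives $F_r\le e^{-(r-1)\mu/(8e)}$. For the other $r$, the first bound in (i) holds once $C$ is large. The second follows from $\mu/g\ge1/\ell$.

Since $n\ge4\lambda>120$, we have $q\ge n/5$, and so $ES_q\ge\lambda/14>2g$. Hence $\Pr(S_q\le g)\le e^{-c\lambda}$. This bounds $f$. It also bounds $|\partial f/\partial\pi_i|$, which equals $g^{-1}\Pr(S_q-Z_i<g)$ when $i$ is in the list and is zero otherwise. Because $S_\tau=\min(g,S_q)$,
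$$X_{jl}=\frac{(g-S_q)_+}g+\frac1g\sum_{r\le\tau}(Z_{(r)}-\pi_{(r)})+\frac1g\sum_{r\le\tau}(\pi_{(r)}-\pi_j). \tag{A.12}$$
The middle sum is a stopped martingale, so taking expectations proves (ii).

The first term of (A.12) has $L^4$ norm at most $e^{-c\lambda}\le Cg^{-1/2}$. Burkholder's (1973) inequality states that $E\mathcal M^4\le CE[\mathcal M]^2$ for a martingale $\mathcal M$ starting at zero, where $[\mathcal M]$ is the sum of its squared increments. For the middle sum, $[\mathcal M]\le g+e\mu\tau$. By (i), the middle term of (A.12) therefore has $L^4$ norm at most $Cg^{-1/2}$.

Since $\bar v/g\le2/\ell$, the last term has $L^4$ norm at most
$$\frac1g\sum_rF_r^{1/4}|\pi_{(r)}-\pi_j|\le\frac C\ell\sum_re^{-cr/\ell}|\eta_{(r)}-\eta_j|.$$
Let $k_j=\lceil j/\ell\rceil$. Subject $(r)$ is within $2r$ places of $j$. Hence $|\eta_{(r)}-\eta_j|$ is at most the sum of the $\delta_k$ with $|k-k_j|\le2r/\ell+1$. Exchanging the sums bounds the last display by $Cd_j$, where $d_j=\sum_ke^{-c|k-k_j|}\delta_k$. Jensen's inequality gives $d_j^s\le C\sum_ke^{-c|k-k_j|}\delta_k^s$, and summing over $j$ proves (iii).

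For $i<r$,
$$\frac{\partial F_r}{\partial\pi_{(i)}}=-\Pr(S_{r-1}-Z_{(i)}=g-1)=-\frac{\Pr(S_{r-1}=g,\ Z_{(i)}=1)}{\pi_{(i)}},$$
and the other derivatives vanish. The absolute values sum over $i$ to at most $(eg/\mu)\Pr(S_{r-1}=g)$. Also $\sum_r\pi_{(r)}\Pr(S_{r-1}=g)\le1$, because its $r$-th term is the probability that success number $g+1$ occurs at entry $r$. This proves (iv). ∎

**Lemma 2** *Let Assumption 1 hold and let $\lambda>30g$. Then*
$$E\Delta^2\le C\Big(\frac1{\lambda g}+\beta_4\Big),\qquad|E\Delta_A|+|E\Delta_B|\le C\Big(\beta_2+\frac1\lambda\Big).$$

**Proof.** By symmetry we treat only $\Delta_A$. Put $\epsilon_j=(Z_j-\pi_j)/\pi_j$. The identity
$$\pi_j(R_{j1}+R_{j2}-R_{j1}R_{j2}Z_j)=1-X_{j1}X_{j2}-(1-X_{j1})(1-X_{j2})\epsilon_j$$
gives
$$\Delta_A=-\sum_j\alpha_jX_{j1}X_{j2}+\sum_j\alpha_j(X_{j1}+X_{j2}-X_{j1}X_{j2})\epsilon_j .$$
Here $\alpha_j\le C/n$ and $E\epsilon_j^2\le C/\bar v$. For each $j$, the variables $X_{j1}$, $X_{j2}$ and $\epsilon_j$ are independent.

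The second sum has mean zero. Its terms with $j\le n/2$ are mutually orthogonal, because their lists contain only later subjects. The same holds for $j>n/2$, with the order reversed. By Lemma 1(iii), its second moment is at most $C(g^{-1}+\beta_2)/\lambda$.

By Lemma 1(iii), the mean of the first sum is $O(\beta_2+e^{-c\lambda})$. To bound its variance, write $X_{j1}X_{j2}=\sum_{s\ge1}Q_{js}$, where
$$Q_{js}=X_{j1}X_{j2}\,1\{(s-1)\ell<\max(\tau_{j1},\tau_{j2})\le s\ell\}.$$
The variable $Q_{js}$ depends only on subjects within $2s\ell$ places of $j$. Hölder's inequality and Lemma 1 give $\|Q_{js}\|_2\le Ce^{-cs}(g^{-1}+d_j^2)$. Therefore
$$V\Big[\sum_j\alpha_jQ_{js}\Big]\le(8s\ell+1)\sum_j\alpha_j^2EQ_{js}^2\le Cse^{-cs}\,\frac g\lambda\,(g^{-2}+\beta_4).$$
Summing standard deviations over $s$ bounds the variance of the first sum by $C(1/(\lambda g)+\beta_4)$.

The lemma now follows from $\beta_2^2\le\beta_4$, $\beta_2/\lambda\le\beta_4+\lambda^{-2}$ and $\lambda>g$. ∎

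**Lemma 3** *Let Assumption 1 hold and let $\lambda>30g$. Then*
$$\check p-p^*=\sum_ju_j^*(\rho_j-1)(Z_j-\pi_j)+v(\theta)\xi,$$
*where $E\xi^2\le C(1/(\lambda g)+\beta_4)$ and $|E\xi|\le C(\beta_2+1/\lambda)$. Moreover*
$$\xi=\Delta_B-\Delta_A-(U_B-U_A)\{\theta U_B+(1-\theta)U_A\}+\xi', \tag{A.13}$$
*with $|\xi'|\le C\{U^3+U\Delta+\min(\Delta,\Delta^2)\}$.*

**Proof.** Since $A=(1-\theta)G$ and $B=\theta G$,
$$v(\theta)(U_B-U_A)=\sum_ju_j^*\rho_j(Z_j-\pi_j).$$
Thus $\xi=(\check p-\theta)/v(\theta)-(U_B-U_A)$. We show that the bound on $\xi'$ and the bound $|\xi|\le C(U^2+\Delta)$ hold for every outcome.

Suppose that $U+\Delta\le1/10$. Put $\gamma_A=U_A+\Delta_A$ and $\gamma_B=U_B+\Delta_B$. The logits of $\hat B/(\hat A+\hat B)$ and $\tilde p$ are within $\log(11/9)$ of those of $\theta$ and $\mu$, respectively. The latter two differ by at most 1. Hence $\check p=\hat B/(\hat A+\hat B)$, and
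$$\frac{\check p-\theta}{v(\theta)}=\frac{\gamma_B-\gamma_A}{1+\theta\gamma_B+(1-\theta)\gamma_A}.$$
Expanding the denominator gives both bounds.

Suppose instead that $U+\Delta>1/10$. The definition of $\check p$ and the inequality $|v'|\le1$ always give
$$|\check p-\tilde p|\le(e^2-1)v(\tilde p)\le7v(\tilde p),\qquad|v(\tilde p)-\bar v|\le|\tilde p-\mu|. \tag{A.14}$$
So $|\check p-\theta|\le C\bar v(1+U)$. It follows that $|\xi|\le C(1+U)$ and $|\xi'|\le C(1+U^2+\Delta)$. Both bounds follow again, because $U>1/20$ or $\Delta>1/20$.

The moment bounds now follow from Lemma 2, (A.4), (A.13) and $EU^4\le C\lambda^{-2}$. ∎

**Lemma 4** *Let Assumption 1 hold.*

*(i) If $\lambda\notin(30g,240g]$, then $E(\hat p-\bar p)^2\le CV/\max(g,\lambda)^2$.*

*(ii) If $\lambda\in(30g,240g]$, then $|\hat p-\bar p|\le4|U_0||\check p-\tilde p|$.*

**Proof.** Let $W=n(\tilde p-\mu)$.

If $\lambda\le30g$, then $\hat p\ne\bar p$ forces $nv(\tilde p)>60g\ge2\lambda$. By (A.14), we then have $|W|\ge nv(\tilde p)/2>30g$ and $|\hat p-\bar p|\le14|W|/n$. So (A.3) gives
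$$E(\hat p-\bar p)^2\le Cn^{-2}g^{-4}EW^6\le C\lambda n^{-2}g^{-2}\le CV/g^2.$$

If $\lambda>240g$, then $\hat p\ne\bar p$ forces $nv(\tilde p)<120g<\lambda/2$. We then have $|W|>\lambda/2$ and $|\hat p-\bar p|\le4\bar v$. So
$$E(\hat p-\bar p)^2\le C\bar v^2\lambda^{-6}EW^6\le CV/\lambda^2.$$

Part (ii) follows from (A.14), because $\chi$ has Lipschitz constant $1/(60g)$. ∎

The last lemma is the van Trees inequality [see Gill and Levit (1995)], written for a target that may depend on the data.

**Lemma 5** *Let $P_s$, $|s|\le s_0$, be positive probability functions on a finite set, continuously differentiable in $s$, with Fisher information $I(s)$. Let $H_s$ be a function of the data, continuously differentiable in $s$. Let $\varpi$ be the density on $[-s_0,s_0]$ proportional to $(s_0^2-s^2)^2$. Then every estimator $T$ satisfies*
$$\int E_s(T-H_s)^2\varpi\,ds\ge\frac{\big(\int E_s[\partial H_s/\partial s]\,\varpi\,ds\big)^2}{\int I\varpi\,ds+10/s_0^2}.$$

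**Proof.** Let $\mathcal S=\partial\log(\varpi P_s)/\partial s$, and take expectations jointly over $s$ and the data. Integration by parts gives $E[(T-H_s)\mathcal S]=E[\partial H_s/\partial s]$. Also $E\mathcal S^2=\int I\varpi\,ds+10/s_0^2$. The Cauchy–Schwarz inequality completes the proof. ∎
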